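# Learning Stochastic Deterministic Regular Languages without Underestimating Any String

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\mu$-distinguishable deterministic probabilistic automata with at most $n$ states, each reached with probability at least $p$. We give a polynomial time algorithm which, with high probability, returns a probabilistic automaton that assigns to *every* string at least $1-\epsilon$ times its true probability. The sample size is polynomial in $n$, the alphabet size, $1/\mu$, $1/p$ and $1/\epsilon$, and does not depend on the length of the strings. The hypothesis is nondeterministic. We show that a deterministic one, inferred from a polynomial sample, may need $\exp(\Omega(n/\log n))$ states, even to keep the $\chi^2$ divergence below 1. We then classify the Csiszár divergences whose generator is finite at 0. When $1/p$ is a parameter, the class is PAC learnable under all of them. With deterministic hypotheses and polynomial time, it is learnable exactly when the generator is $O(t\,\mathrm{polylog}\,t)$.

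## 1 Introduction

An inferred language model has to be smoothed, since it will be used on strings that the sample did not contain. Smoothing is usually evaluated by the Kullback-Leibler (KL) divergence. This is an average, so a model with small divergence can still underestimate some strings by an arbitrarily large factor.

In their study of the ALISA algorithm, Thollard and Clark [17] leave the error function $f$ as a parameter of the learning model. They observe that $L_\infty$ makes learning trivial, and they argue for KL because it takes rare strings into account. For a separate purpose, the identification of the structure, they propose to measure the complexity of a target also by $1/p$, where $p$ is the probability of reaching its least accessible state. We ask here how these two ideas are related: *once $1/p$ is allowed, how demanding can the error function be?*

It turns out that we can ask for
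$$H(x)\ \ge\ (1-\epsilon)\,\mathcal D(x)\qquad\text{for all }x\in\Sigma^*,\tag{1}$$
where $\mathcal D$ is the target and $H$ the hypothesis. Such a model bounds the probability of every event, however rare. It also bounds the KL divergence, and the Rényi divergences of all positive orders, by $\ln\frac1{1-\epsilon}$. To our knowledge, KL was the strongest error function for which distinguishable automata were known to be efficiently learnable [4]. That result does not use $p$, but needs a bound on the expected length of the strings.

Although the target is deterministic, a small hypothesis satisfying (1) cannot be deterministic in general. We show that efficient learners with deterministic hypotheses can go beyond KL only by powers of a logarithm.

Sections 2 to 4 give the notation, the earlier results and the learning model. We then present the algorithm and prove that it achieves (1). Section 7 contains the lower bound and the classification of the error functions.

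## 2 Preliminaries

We add to the alphabet $\Sigma$ a stopping symbol $\dashv$, and write $k=|\Sigma|+1$. A deterministic probabilistic finite automaton (DPFA) has a finite set $Q$ of accessible states and an initial state $q_0$. Each state $q$ has a distribution $\theta_q$ over $\Sigma\cup\{\dashv\}$, and a state and a letter determine the next state. From every state the automaton stops with probability one.

A *run* is the sequence of *steps* $(q_t,\sigma_t)$, including the final one that emits $\dashv$. The distribution generated from $q$ is written $\mathcal D_q$, and $\mathcal D=\mathcal D_{q_0}$. The variation distance is $\mathrm{TV}(\mathcal D,H)=\sum_x(\mathcal D(x)-H(x))^+$.

**Definition 1 ($\mu$-distinguishability).** A DPFA is *$\mu$-distinguishable* if $\max_x|\mathcal D_q(x)-\mathcal D_{q'}(x)|>\mu$ whenever $q\ne q'$. Let $\Delta$ be the largest difference between two distributions on a set of the form $\{x\}$ or $x\Sigma^*$. The DPFA is *weakly $\mu$-distinguishable* if $\Delta(\mathcal D_q,\mathcal D_{q'})>\mu$ whenever $q\neq q'$.

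The first notion is that of [13, 17]. It implies the second, whose use of prefixes follows [1].

In a run started at $q$, the number of steps at $q$ is geometric. We denote its mean by $v_q$. From any starting state, the expected number of steps at $q$ is at most $v_q$.

We also use possibly nondeterministic automata with nonnegative weights. A *move* is a transition or a stop. The weight $W(x)$ is the sum of the weights of the accepting paths for $x$, and the *mass* is $\|W\|=\sum_xW(x)$. If the mass is finite and positive, weight pushing [10] gives a probabilistic finite automaton (PFA) for $W/\|W\|$. This only requires trimming and solving a linear system. It adds no state and preserves determinism.

The first lemma is the discrete form of a classical result [7].

**Lemma 1.** *Consider a finite Markov chain with stopping, a function $s\ge0$ on its states, and $Y=\sum_ts(q_t)$. If $\mathbb EY\le a$ from every starting state, then $\mathbb EY^j\le j!\,a^j$ for all $j$. If moreover $a<1$, then $\mathbb Ee^Y\le1/(1-a)$.*

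Indeed, $Y^j\le j!\sum_{t_1\le\dots\le t_j}s(q_{t_1})\cdots s(q_{t_j})$. By the Markov property we can sum out the indices from the last to the first, at a cost of $a$ each. □

The next lemma bounds the mass of a perturbed automaton without reference to the length of the strings.

**Lemma 2.** *Let $W$ be a weighted automaton with the states and initial state of a DPFA $A$. Suppose that all stops and all transitions of $A$ have positive weight in $W$, written $w_q(\sigma)$. Let $R_q$ be the total weight of all the moves of $W$ out of $q$. If numbers $s_q\ge0$ satisfy*
$$\ln R_q\le s_q,\qquad \sum_\sigma\theta_q(\sigma)\ln\frac{\theta_q(\sigma)}{w_q(\sigma)}\le s_q,\qquad S:=\sum_qv_qs_q\le\frac1{24},$$
*then $\|W\|\le1/(1-3S)$.*

To prove this, divide the weights out of each $q$ by $R_q$. We obtain a PFA $A'$ that stops with probability one. The KL divergence from the law of the move of $A$ at $q$ to that of $A'$ is at most $2s_q$. By the chain rule, the divergence between the laws of their paths, from any common starting state, is at most $2S$.

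Start both automata at $q$. The numbers of steps at $q$ are geometric, with means $v_q$ and $v'_q$. The divergence between these two laws is at least
$$\ln(v'_q/v_q)+(v_q-1)\ln(1-1/v_q)\ \ge\ \ln(v'_q/v_q)-1 .$$
Hence $v'_q\le e^{1+2S}v_q\le3v_q$. Finally $\|W\|=\mathbb E_{A'}\prod_tR_{q_t}\le\mathbb E_{A'}\exp\sum_ts_{q_t}$, and Lemma 1 applies with $a=3S$. □

## 3 Learning distributions

The learner obtains a multiset of $N$ independent strings from the oracle $DRAW_{\mathcal D}(N)$. We review the other information it may receive.

**$\Sigma$, $n$, $\mu$:** The alphabet, a bound on $|Q|$ and the distinguishability are always given. Without $\mu$, the problem is as hard as learning noisy parities [8]. With it, [12] learns a DPFA within variation distance $\epsilon$, with probability $1-\delta$. The sample size is polynomial in $n,k,1/\mu,1/\epsilon,1/\delta$, and the time is polynomial in these and in the total length of the sample. Later work has refined the statistical tests and treated data streams [1, 2].

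**$L$:** This is a bound on the expected length of the string generated from any state. With $L$, learning under KL is possible, and some parameter of this kind is needed [4]. In [11], $L$ is replaced by the bit length of the target probabilities, but the hypothesis is a mixture of exponentially many automata.

**$p$:** Following [17], every state is the end of a path from $q_0$ of probability at least $p$. Our lower bound respects this condition. Our algorithms only need its consequence that each state is visited by a run with probability at least $p$.

Note that $p$ constrains the states and not the transitions. A transition may be too rare to occur in any sample of polynomial size, and its destination is then unknown. Nor does $p$ bound the length of the strings.

## 4 The learning model

We take the model of [17], and make the running time explicit.

**Definition 2 ($f$-PAC).** An algorithm *$f$-PAC learns* a class with given parameters if, for every target $\mathcal D$ and all $\epsilon,\delta\in(0,1)$, it returns $H$ with $\Pr[f(\mathcal D,H)>\epsilon]<\delta$. Its sample size must be polynomial in $1/\epsilon$, $1/\delta$ and the parameters. It is *efficient* if its running time is polynomial in these quantities and in the total length of the sample. Operations on real numbers have unit cost.

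**Definition 3 (error functions).** Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and convex, with $\varphi(1)=0$. Its *growth* is $g(t)=\varphi(t)/t$, which is nondecreasing on $[1,\infty)$. We set
$$f_\varphi(\mathcal D,H)=\sum_xH(x)\,\varphi\big(\mathcal D(x)/H(x)\big),$$
where a term with $H(x)=0$ is read as $\mathcal D(x)g(\infty)$, and $0\cdot\infty=0$. The growth is *polylogarithmic* if $g(t)\le C(\ln t)^j$ for some constants $C,j$ and all $t\ge2$.

Any convex generator can be made nonnegative by adding a multiple of $t-1$, which leaves the divergence unchanged. The growth is bounded for the variation distance and the squared Hellinger distance, logarithmic for KL, and linear for $\chi^2$.

Jensen's inequality gives, for every set $E$ of strings with $\mathcal D(E)>0$,
$$f_\varphi(\mathcal D,H)\ \ge\ \mathcal D(E)\,g\big(\mathcal D(E)/H(E)\big).\tag{2}$$
In the other direction, bound $\varphi$ by its chords on $[0,1]$ and $[1,2]$. With $C_\varphi=\varphi(0)+\varphi(2)$, we get
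$$f_\varphi(\mathcal D,H)\ \le\ C_\varphi\mathrm{TV}+\sum_{x:\,\mathcal D(x)>2H(x)}\mathcal D(x)\,g\big(\mathcal D(x)/H(x)\big).\tag{3}$$
The strings in the last sum have $\mathcal D$-probability at most $2\,\mathrm{TV}$. For polylogarithmic growth, the Cauchy-Schwarz inequality therefore gives
$$f_\varphi(\mathcal D,H)\ \le\ C_\varphi\mathrm{TV}+C\Big(2\,\mathrm{TV}\cdot\mathbb E_{\mathcal D}\big(\ln^+(\mathcal D/H)\big)^{2j}\Big)^{1/2}.\tag{4}$$

## 5 The SANE algorithm

The algorithm SANE (Smoothing Automata by Nondeterministic Envelopes) builds a weighted automaton $W\ge\mathcal D$ of mass at most $1+\epsilon$, and normalizes it. Normalizing an upper envelope is an old idea in universal coding [15]. Here the envelope has to be a small automaton, and there are two obstacles.

The first is that some transitions have an unknown destination. We send each of them to every state, with its full weight.

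The second is that we cannot replace each probability by an upper confidence bound. A state $q$ is observed about $Nv_q$ times in $N$ strings, so the bounds exceed the truth by about $1/\sqrt{Nv_q}$. This excess is paid $v_q$ times in a run, and the mass can be infinite unless $N$ grows with $v_q$. We add instead a correction of order $1/(Nv_q)$. The remaining error is covered by copies of the automaton, each of small weight and tilted in one direction.

The constants are
$$\ell=\ln\frac{12nk}\delta,\qquad\lambda=\frac\epsilon{4nk},\qquad\eta=\frac{\epsilon p}{768\,n^2},$$
$$m_0=\Big\lceil\frac{32\,\ell}{\mu^2}\Big\rceil,\qquad N_1=\Big\lceil\frac{2nk\,m_0}\eta\Big\rceil,\qquad N_2=\Big\lceil\frac{70000\,n\ell}{\lambda^2p}\Big\rceil .$$

A string $x\sigma y$ *leaves* a deterministic graph $G$ at $(\nu,\sigma)$ if $x$ leads to $\nu$ and $G$ has no transition from $\nu$ on $\sigma$. Step 1 below is the usual incremental construction [4, 12, 17].

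**Algorithm 1: SANE**

*Data:* $\Sigma,n,\mu,p,\epsilon,\delta$. *Result:* a PFA.

1. **Graph.** Let $G$ have a single state, with the sample $DRAW_{\mathcal D}(m_0)$ attached to it. Repeat the following round.
   - Draw $N_1$ strings. For each $x\sigma y$ that leaves $G$ at $(\nu,\sigma)$, put $y$ in a bag for $(\nu,\sigma)$. The bags are emptied between rounds.
   - If every bag has fewer than $m_0$ strings, go to step 2. Otherwise take the first $m_0$ strings of the first sufficiently large bag, say that of $(\nu,\sigma)$.
   - If their empirical distribution is within $\Delta$-distance $\mu/2$ of the sample attached to some $\nu'$, add the transition $(\nu,\sigma,\nu')$. Otherwise attach them to a new state $\nu'$ and add that transition.

2. **Counts.** Draw $N_2$ strings. Parse each in $G$, up to and including the step where it stops or leaves $G$. Let $N_q$ be the number of steps observed at $q$, and $\hat\theta_q$ the frequencies of their symbols. Set
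$$r_q=3\sqrt{\ell/N_q},\quad\kappa_q=6r_q/\lambda,\quad c_q=3r_q\kappa_q,\quad b_q(\sigma)=\hat\theta_q(\sigma)+c_q,\quad\beta_q=1+kc_q.$$
For $\sigma\in\Sigma\cup\{\dashv\}$, call $(q,\sigma)$ *heavy* if $\hat\theta_q(\sigma)\ge\kappa_q^2$.

3. **Base automaton.** Form $B$ from $G$ by giving the move $(q,\sigma)$ the weight $e^{kc_q}b_q(\sigma)$. If $G$ has no transition from $q$ on the letter $\sigma$, add one with this weight to every state.

4. **Tilted copies.** For each heavy $(q,\sigma)$ let
$$u_{q,\sigma}(\tau)=\frac{\kappa_q}2\sqrt{b_q(\sigma)}\,\Big(\frac{\mathbf 1[\tau=\sigma]}{b_q(\sigma)}-\frac1{\beta_q}\Big).$$
Form $B^\pm_{q,\sigma}$ from $B$ by multiplying the weight of every move out of $q$ with label $\tau$ by $\exp(\pm u_{q,\sigma}(\tau))$.

5. **Result.** Return $H=W/\|W\|$, where $W=B+\lambda\sum_{(q,\sigma)\text{ heavy}}\big(B^+_{q,\sigma}+B^-_{q,\sigma}\big)$.

If $G$ exceeds $n$ states, some $N_q$ is zero, or the normalization fails, an arbitrary automaton is returned.

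## 6 Analysis of the algorithm

**Theorem 1 (no string is underestimated).** *Let the target be a weakly $\mu$-distinguishable DPFA with at most $n$ states, each visited with probability at least $p$. SANE is efficient, draws*
$$O\Big(\Big(\frac{n^4k^2}{\epsilon\mu^2}+\frac{n^3k^2}{\epsilon^2}\Big)\frac1p\ln\frac{nk}\delta\Big)$$
*strings, and returns a PFA $H$ with at most $n(2nk+1)$ states. With probability greater than $1-\delta$, $H$ satisfies (1).*

We prove (1) in this section and count the resources in Section 8.

### 6.1 Recovering the graph

**Lemma 3.** *With probability at least $1-\delta/4$, step 1 produces a subgraph of the target that contains all its states, and which a random string leaves with probability at most $\eta$.*

In the lexicographic order, the sets $\{x\}$ and $x\Sigma^*$ are intervals. By the Dvoretzky-Kiefer-Wolfowitz inequality [9], an empirical distribution function on $m_0$ points errs by more than $\mu/8$ with probability at most $2e^{-m_0\mu^2/32}\le2e^{-\ell}$. Outside this event, the sample is within $\Delta$-distance $\mu/4$ of its source.

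Suppose that $G$ is a subgraph of the target at the start of a round. Given which strings fall in which bag, the suffixes in a bag are independent draws from the destination of the corresponding transition. If all the selected samples are accurate to $\mu/4$, two samples from the same state are within $\mu/2$, and two from different states are more than $\mu/2$ apart. So $G$ remains a subgraph. There are then at most $nk$ rounds and $nk$ selected samples.

If some pair is left with probability greater than $\eta/(nk)$, its bag has expected size at least $2m_0$. By the Chernoff bound, the round then ends step 1 with probability at most $e^{-m_0/4}\le e^{-\ell}$.

The total probability of failure is at most $3nke^{-\ell}=\delta/4$. Otherwise the final graph is left with probability at most $\eta<p$, so it contains every state. □

From now on we assume this event. Let $U$ be the set of pairs $(q,\sigma)$, with $\sigma\in\Sigma$, that have no transition in $G$. Write $\theta_q(U)=\sum_{\sigma:(q,\sigma)\in U}\theta_q(\sigma)$.

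Since each state is visited with probability at least $p$, a run started at any state uses $U$ with probability at most $\eta/p$. The number $J$ of its steps in $U$ thus satisfies
$$\Pr[J\ge j]\le(\eta/p)^j,\qquad\text{and so}\qquad v_q\,\theta_q(U)\le2\eta/p.\tag{5}$$

### 6.2 Estimating the probabilities

**Lemma 4.** *With probability at least $1-\delta/3$, for all $q$ and $\sigma$,*
$$\tfrac13N_2\,p\,v_q\le N_q\le\tfrac32N_2v_q\qquad\text{and}\qquad\Big|\sqrt{\hat\theta_q(\sigma)}-\sqrt{\theta_q(\sigma)}\Big|\le r_q .$$
*The same holds for any larger value of $N_2$.*

Let $X$ be the number of steps observed at $q$ in one string. It is nonzero with some probability $h\ge p-\eta$, and is then geometric with some mean $v'\le v_q$. At most $\eta v_q$ steps at $q$ are lost in expectation by leaving $G$, so $hv'\ge(p-\eta)v_q\ge\frac23pv_q$.

We have $\mathbb EX^j\le h\,j!\,v'^j$. Bernstein's inequality [3], with variance factor $2N_2hv'^2$ and scale $v'$, gives
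$$\Pr\big[\,|N_q-N_2hv'|>\tfrac12N_2hv'\,\big]\le2e^{-N_2h/20}\le2e^{-\ell}.$$
Outside this event the first claim holds. Moreover $t^*=\lfloor\frac32N_2hv'\rfloor$ satisfies $N_q\le t^*\le3N_q$.

The symbols observed at $q$ can be taken to be the first $N_q$ terms of an infinite independent sequence with law $\theta_q$. Fix $\sigma$ and write $\theta=\theta_q(\sigma)$. We use the maximal form of Bernstein's inequality [6]. With probability at least $1-2e^{-\ell}$, for all $t\le t^*$, the count of $\sigma$ in the first $t$ terms is within $\sqrt{2t^*\theta\ell}+2\ell/3$ of $t\theta$. Putting $s=\sqrt{\ell/N_q}$, we get
$$|\hat\theta-\theta|\le\sqrt{6\theta}\,s+\tfrac23s^2 .$$
If $|\sqrt{\hat\theta}-\sqrt\theta|$ exceeded $3s$, the left side would exceed $3s\max(\sqrt\theta,3s)$. This is impossible because $\sqrt6+2/9<3$. The total probability of failure is at most $4nke^{-\ell}=\delta/3$. □

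We assume this event too. Since $\kappa_q^2=324\,\ell/(\lambda^2N_q)$ and $c_q=\lambda\kappa_q^2/2$, the choice of $N_2$ gives
$$v_q\kappa_q^2\le\frac1{72n},\qquad v_qc_q\le\frac\lambda{144n}.\tag{6}$$

Let us fix a state and drop its index. We have $18r^2\le c\le b(\sigma)$ and $|\theta(\sigma)-\hat\theta(\sigma)|\le r\big(2\hat\theta(\sigma)^{1/2}+r\big)$. Hence
$$|\theta(\sigma)-\hat\theta(\sigma)|\le3r\sqrt{b(\sigma)}\ \text{ for all }\sigma,\qquad|\theta(\sigma)-\hat\theta(\sigma)|\le c\ \text{ if $\sigma$ is not heavy}.\tag{7}$$
It follows that
$$\chi:=\sum_\sigma\frac{(\theta(\sigma)-b(\sigma))^2}{b(\sigma)}\le k(18r^2+2c)\le3kc,\qquad\sum_\sigma\frac{\theta(\sigma)^2}{b(\sigma)}=\chi+2-\beta\le1+\chi.\tag{8}$$

### 6.3 Bounding the envelope

**Lemma 5.** *$W(x)\ge\mathcal D(x)$ for every string $x$.*

Fix a state. Let $\zeta(\sigma)=\theta(\sigma)-\hat\theta(\sigma)$ if $\sigma$ is heavy, and $\zeta(\sigma)=0$ otherwise. Since $\theta$ and $\hat\theta$ both sum to one, (7) gives $\sum_\sigma\zeta(\sigma)\le kc$. For every $\tau$ with $\theta(\tau)>0$,
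$$\ln\frac{\theta(\tau)}{b(\tau)}\ \le\ \frac{\zeta(\tau)}{b(\tau)}\ =\ \frac1\beta\sum_\sigma\zeta(\sigma)+\sum_{\sigma\text{ heavy}}a_\sigma u_\sigma(\tau),\qquad a_\sigma=\frac{2\zeta(\sigma)}{\kappa\sqrt{b(\sigma)}}.$$
For heavy $\tau$ the inequality follows from $\ln t\le t-1$. For the other symbols it follows from $\theta(\tau)\le b(\tau)$. By (7), $|a_\sigma|\le6r/\kappa=\lambda$.

Let now $\mathcal D(x)>0$. The run of the target on $x$ is a path of $B$, because the pairs of $U$ lead to every state. Let $\omega$ be its weight in $B$, and let $Y_{q,\sigma}$ be the sum of $u_{q,\sigma}(\sigma_t)$ over its steps at $q$. The same path has weight $\omega\exp(\pm Y_{q,\sigma})$ in $B^\pm_{q,\sigma}$. Summing the previous inequality along the run, we obtain
$$\mathcal D(x)\ \le\ \omega\exp\Big(\lambda\sum_{\text{heavy}}|Y_{q,\sigma}|\Big)\ \le\ \omega\Big(1+\lambda\sum_{\text{heavy}}e^{|Y_{q,\sigma}|}\Big)\ \le\ W(x).$$
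The middle step uses the convexity of the exponential and $nk\lambda\le1$. □

**Lemma 6.** *$\|W\|\le1+\epsilon$.*

We apply Lemma 2 to each of the automata $B$ and $B^\pm_{q,\sigma}$. At a given state the weights are $w=e^{kc}\,b\,e^u$, where $u$ is zero or a signed tilt. In both cases
$$|u|\le\tfrac12,\qquad\sum_\tau b(\tau)u(\tau)=0,\qquad\psi:=\sum_\tau b(\tau)u(\tau)^2\le\kappa^2/4 .$$
The first bound holds because $b(\sigma)\ge\kappa^2$ for heavy $\sigma$. The other two follow from $\sum_\tau b(\tau)=\beta$.

We have $e^u\le1+u+u^2\le2$. Lemma 4 also gives $b\le2\theta+2r^2+c\le2\theta+3c$. Each pair of $U$ has at most $n-1$ additional copies, so the total weight out of the state satisfies
$$R\ \le\ e^{kc}\Big(1+kc+\psi+2(n-1)\big(2\theta(U)+3kc\big)\Big).$$
Thus $\ln R\le s$, where $s=6nkc+4n\theta(U)+\psi$. Next, Jensen's inequality, (8) and the Cauchy-Schwarz inequality give
$$\sum\theta\ln\frac\theta w\ \le\ \ln\sum\frac{\theta^2}b-\sum(\theta-b)u\ \le\ \chi+\sqrt{\chi\psi}\ \le\ 2\chi+\psi\ \le\ s .$$

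For $B$ we have $\psi=0$ at every state, and (5) and (6) give
$$S\le\frac{nk\lambda}{24}+\frac{8n^2\eta}p=\frac\epsilon{48}.$$
Hence $\|B\|\le1/(1-\epsilon/16)\le1+\epsilon/15$. In a tilted copy only one state has $\psi\neq0$, which adds at most $1/288$ to $S$. Then $S\le1/24$, and the mass of the copy is at most $8/7$. Altogether,
$$\|W\|\le1+\frac\epsilon{15}+2nk\lambda\cdot\frac87\le1+\epsilon.\qquad\square$$

Lemmas 5 and 6 give $H\ge\mathcal D/(1+\epsilon)\ge(1-\epsilon)\mathcal D$, which is (1).

## 7 $f$-PAC learnability issues

We return to $\mu$-distinguishable targets, and study what changes when the hypothesis must be a DPFA. Deterministic hypotheses are preferred in [17] because they parse quickly, and methods exist for approximating other models by them under KL [16].

### 7.1 The cost of determinism

**Theorem 2.** *Let $d,K\ge2$ and $N\ge1$, and consider any learner that draws $N$ strings and returns a DPFA $H$. There is a target over three letters with*
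$$n=12d+2,\qquad1/\mu=16d^2,\qquad1/p=128d^4,\qquad L=8d^2+6d+1,$$
*such that, with probability at least $3/8$, either $H$ has more than $K$ states or some set $E$ satisfies*
$$\mathcal D(E)\ge\frac1{64N}\qquad\text{and}\qquad H(E)\le16\cdot2^{-d/(400\ln K)}.$$

The idea is to let an unseen transition enter a cycle at an unknown phase. The hypothesis has to find the phase while it reads the string, and a small deterministic machine cannot do so quickly. This is a hide-and-seek problem in the sense of [14] (see also [5]), and the information bound below is adapted from that work.

*The targets.* Let $\Sigma=\{0,1,\#\}$, $\alpha=1/(8d^2)$ and $\eta_0=1/(4N)$. For $1\le i\le d$, the automaton $A_i$ has core, access and tag states. Every core or access state emits $\#$ with probability $\alpha$.

- The $3d$ *core* states are $(j,b)$, for $1\le j\le d$ and $b\in\{0,1\}$, and $j$, for $d<j\le2d$. When they do not emit $\#$, they behave as follows. State $2d$ emits a fair bit $b$ and goes to $(1,b)$. State $(d,b)$ emits $b$ and goes to $d+1$. Every other core state emits a fair bit and increments $j$.
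- The *access* states are $a_1,\dots,a_{3d+1}$, and $a_1$ is initial. For $j\le3d$, state $a_j$ emits $0$ with probability $\alpha$ and goes to the $j$-th core state. It emits $1$ with probability $1-2\alpha$ and goes to $a_{j+1}$. State $a_{3d+1}$ emits $0$ with probability $\eta_0$ and goes to the core state $2d+1-i$. It stops with probability $1-\alpha-\eta_0$.
- Number the above states from $1$ to $6d+1$. On $\#$, the $j$-th one goes to the *tag* state $t_j$. State $t_1$ stops, and for $j>1$ state $t_j$ emits $\#$ and goes to $t_{j-1}$.

The $j$-th numbered state generates $\#^j$ with probability $\alpha$, and no other nonempty string of $\#^*$. State $t_j$ generates $\#^{j-1}$ with probability one. Any two states are therefore at $L_\infty$ distance at least $\alpha>\mu$. Since $(1-2\alpha)^{3d}\ge1/2$, every state is the end of a path of probability at least $\alpha^2/2=p$. The expected length from any state is at most $1/\alpha+6d+1=L$.

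Let $T=\lfloor d/(400\ln K)\rfloor\le d$. Consider words $w=x^1y^1\cdots x^Ty^T$ whose blocks $x^t,y^t$ have $d$ bits each. Let $P_0$ be the uniform law on these words, and $P_i$ the uniform law on those with $y_i^t=x_i^t$ for all $t$. With $\pi=1^{3d}0$, the distribution $\mathcal D^{(i)}$ of $A_i$ satisfies
$$\mathcal D^{(i)}(\pi w\Sigma^*)=(1-2\alpha)^{3d}\,\eta_0\,(1-\alpha)^{2dT}P_i(w)\ \ge\ \frac{P_i(w)}{16N}.\tag{9}$$

*A fixed hypothesis.* Let $H$ have at most $K$ states. At each state, increase the probabilities of $0$ and $1$ until they sum to one, adding missing transitions arbitrarily. Let $h(w)$ be the product of these probabilities along $w$, starting from the state reached on $\pi$. Then $H(\pi w\Sigma^*)\le h(w)$.

Write $h=h_Xh_Y$, separating the positions of the $x$-blocks from those of the $y$-blocks. Summing out the positions from the last to the first gives
$$\sum_{w\in\operatorname{supp}P_i}h_X(w)=2^{(d-1)T},\qquad\mathbb E_{P_0}h_Y=2^{-dT}.$$
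Let $F_i$ be the set of $w\in\operatorname{supp}P_i$ with $h_Y(w)\le8\cdot2^{-dT}$, and let $E_i=\pi F_i\Sigma^*$. The first identity gives $H(E_i)\le8\cdot2^{-T}$. We claim that $P_i(F_i)\ge1/4$ for at least half of the indices $i$. By (9), $E_i$ then has both properties required by the theorem.

Let $\nu_t$ be the state of the machine just after $x^t$, and call $(\nu_1,y^1,\dots,\nu_T,y^T)$ the *transcript*. It determines $h_Y$. Given the transcript before round $t$, the block $x^t$ is uniform under all our laws, and $\nu_t$ is a function of $x^t$ with at most $K$ values.

Write bits as $\pm1$. Let $\rho_{t,i}$ be the mean of $x_i^t$ given the earlier transcript and $\nu_t$. The likelihood ratio of the transcript under $P_i$ with respect to $P_0$ is
$$\Lambda_i=\prod_t\big(1+y_i^t\rho_{t,i}\big).$$
Conditionally on the earlier transcript, Pinsker's inequality and the independence of the bits of $x^t$ give
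$$\sum_i\mathbb E\rho_{t,i}^2\ \le\ 2\sum_iI(x_i^t;\nu_t)\ \le\ 2I(x^t;\nu_t)\ \le\ 2\ln K,$$
where $I$ is the mutual information. So at least half of the indices satisfy $\mathbb E_{P_0}\sum_t\rho_{t,i}^2\le4T(\ln K)/d\le1/100$.

Fix such an index. Under $P_0$, the terms $y_i^t\rho_{t,i}$ are martingale differences. By the inequalities of Markov and Chebyshev, the three conditions
$$\sum_t\rho_{t,i}^2\le\tfrac14,\qquad\Big|\sum_ty_i^t\rho_{t,i}\Big|\le\tfrac14,\qquad h_Y\le8\cdot2^{-dT}$$
fail with $P_0$-probability at most $0.04$, $0.16$ and $0.125$ respectively. They therefore hold together with probability at least $1/2$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, they imply $\Lambda_i\ge e^{-1/2}\ge1/2$. Hence $P_i(F_i)\ge1/4$, as claimed.

*The learner.* The automata $A_i$ differ only in the destination of one transition. With probability at least $1-N\eta_0=3/4$ no example uses it, and on this event the law of $H$ does not depend on $i$. Averaging over $i$ yields a target for which the conclusion holds with probability at least $3/8$. □

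We have $1+\chi^2(\mathcal D,H)\ge\mathcal D(E)^2/H(E)$. A learner that reaches $\chi^2\le1$ with $K$ states and probability $2/3$ on these targets therefore needs
$$\ln K\cdot\ln(2N)=\Omega(n).$$
For a polynomial sample this means $K=\exp(\Omega(n/\ln n))$, whatever the running time. The same bound applies to (1) with $\epsilon=1/2$, which implies $\chi^2\le1$. The next result shows that the exponent is right up to logarithmic factors.

**Proposition 1.** *Under the assumptions of Theorem 1, if $L$ is also a parameter, a polynomial sample suffices to find, with probability greater than $1-\delta$, a DPFA that satisfies (1) and has $\big(O(n^2(L+1)/\epsilon)\big)^n$ states.*

We use the standard device of rounding the forward vector to a grid. Let $\gamma=1/\lceil240n^2(L+1)/\epsilon\rceil$. Run steps 1 and 2, with $N_2$ increased polynomially so that Lemma 4 gives $r_q\le\gamma/k$. The weights $\hat\theta_q(\sigma)+2r_q$ then lie between $\theta_q(\sigma)$ and $\theta_q(\sigma)+4\gamma/k$. Let $M_\sigma$ be the transition matrices with these weights, where the pairs of $U$ lead to every state.

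The states of a deterministic weighted automaton $W_1$ are the nonzero row vectors in $\{0,\gamma,\dots,1\}^Q$. Its initial state is the unit vector of $q_0$. From $y$, the letter $\sigma$ has weight $a=\|yM_\sigma\|_1$ and leads to $yM_\sigma/a$, rounded up in each coordinate. The stopping weight of $y$ is $\sum_qy_q(\hat\theta_q(\dashv)+2r_q)$.

Let $W_2$ be the automaton on $Q$ with matrices $M_\sigma(\mathrm{Id}+\gamma\mathbf 1\mathbf 1^{\top})$ and stopping weights $\hat\theta_q(\dashv)+2r_q$. Rounding adds at most $a\gamma$ to each coordinate of $yM_\sigma$, so induction on the string gives $\mathcal D\le W_1\le W_2$.

Lemma 2 applies to $W_2$ with $s_q=5n\gamma+n\theta_q(U)$. By (5) and $v_q\le L+1$, we have $S\le\epsilon/48+\epsilon/384\le\epsilon/24$. Thus $\|W_1\|\le1/(1-\epsilon/8)$, and normalizing $W_1$ gives the result. □

### 7.2 What a deterministic hypothesis can do

We first note a consequence of distinguishability in $L_\infty$.

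**Lemma 7.** *In a $\mu$-distinguishable DPFA, at most one state has $v_q\ge1/\mu$.*

Consider the run from $q$ on a string $x$. Its part from the last visit to $q$ onward does not return to $q$, so it has probability at most $1/v_q$. Hence $\mathcal D_q(x)\le1/v_q$ for every $x$. Two states with $v_q\ge1/\mu$ would thus be at distance at most $\mu$. □

**Proposition 2.** *If $g$ is polylogarithmic, $\mu$-distinguishable DPFA are efficiently $f_\varphi$-PAC learnable by DPFA, with parameters $n,k,1/\mu,1/p$.*

Run steps 1 and 2 with an accuracy $\xi<1$ in place of $\epsilon$, and assume the events of Lemmas 3 and 4. Let $\bar b_q=b_q/\beta_q$. Let $z$ be a state with the largest count $N_z$, and let $\Gamma$ be the set of letters that loop on $z$ in $G$.

The states of $H$ are those of $G$, together with *counters* $0,\dots,N_z$.

- A state $q$ of $G$ emits according to $\bar b_q$ and follows $G$. The pairs of $U$ lead to counter $0$.
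- Counter $j$ emits according to $(1-\gamma_j)\bar b_z+\gamma_j/k$, where $\gamma_j=(j+2)^{-2}$. It goes to counter $\min(j+1,N_z)$ on a letter of $\Gamma$, and to counter $0$ on any other letter.

By (8) and (6),
$$\sum_\sigma\frac{\theta_q(\sigma)^2}{\bar b_q(\sigma)}\le e^{4kc_q},\qquad\sum_q4kc_qv_q\le\frac\xi2.\tag{10}$$
Cut the runs of the target and of $H$ just after their first step in $U$. By Jensen's inequality and the chain rule, the KL divergence between the laws of the cut runs is at most $\xi/2$. Pinsker's inequality gives $\mathrm{TV}(\mathcal D,H)\le\eta+\sqrt\xi/2\le\sqrt\xi$.

It remains to bound the moments in (4). For a run of the target, let $X$ and $X'$ be the numbers of steps at $z$ and away from $z$, and let $J$ be as in (5). Call a step *tracked* if $H$ is still in $G$, or if the target is at $z$. We split $\ln(\mathcal D(x)/H(x))$ into three parts.

1. At an untracked step, $H$ is at some counter $j$, and the previous $j$ letters are in $\Gamma$. None of them was emitted at $z$, since the target would then still be at $z$. Hence $j\le X'$, and the untracked steps contribute at most $X'\ln\big(k(X'+2)^2\big)$.

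2. Let $Y$ be the sum of $\ln(\theta_{q_t}(\sigma_t)/\bar b_{q_t}(\sigma_t))$ over the tracked steps. Whether a step is tracked is determined by the past. By (10), $\exp(Y-\sum_t4kc_{q_t})$ is thus the final value of a nonnegative supermartingale started at 1. Lemma 1 gives $\mathbb E\exp\sum_t4kc_{q_t}\le2$, and the Cauchy-Schwarz inequality gives $\mathbb Ee^{Y/2}\le\sqrt2$.

3. A tracked step at counter $j$ contributes at most $-\ln(1-\gamma_j)$ in addition. A step that sends $H$ to counter $0$ is in $U$, or is away from $z$, or moves the target out of $z$. There are at most $J+2X'$ such steps. After each of them, and until the next, the counters below $N_z$ contribute at most $\ln2$, because $\prod_{j\ge0}(1-\gamma_j)=1/2$. Each tracked step at the last counter contributes at most $1/N_z\le1/v_z$. This part is therefore at most $J+2X'+X/v_z$.

For $q\ne z$, Lemma 7 gives $v_q<1/\mu$ or $v_z<1/\mu$. Since $N_q\le N_z$, Lemma 4 gives $v_q\le5/(p\mu)$ in both cases. By Lemma 1,
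$$\mathbb EX'^{\,j}\le j!\,\big(5n/(p\mu)\big)^j,\qquad\mathbb E(X/v_z)^j\le j!\,.$$
Together with (5), this bounds each fixed moment of $\ln^+(\mathcal D/H)$ by a polynomial in $n,k,1/\mu,1/p$ that does not depend on $\xi$. By (4), an inverse polynomial $\xi$ gives $f_\varphi\le\epsilon$. Finally, $N_z$ is at most the number of steps in the sample, so the learner is efficient. □

### 7.3 The classification

**Theorem 3.** *Let $\varphi$ be as in Definition 3. Consider $\mu$-distinguishable DPFA with the parameters $n,k,1/\mu$ and the additional parameters below. They are $f_\varphi$-PAC learnable if and only if the condition in the table holds.*

| Additional parameters | Any hypothesis, any running time | DPFA hypothesis, efficient learner |
|---|---|---|
| none | $g$ bounded | $g$ bounded |
| $L$ | $g$ polylogarithmic | $g$ polylogarithmic |
| $1/p$, with or without $L$ | **always** | **$g$ polylogarithmic** |

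*All the positive results are attained by efficient learners that return a PFA. All the negative results hold over three letters.*

The first two rows extend the results of [4, 12] on KL and the variation distance by routine arguments. We include them to show the effect of $p$.

*Sufficiency.* For the first row, use the learner of [12]. If $g$ is bounded, (3) gives $f_\varphi=O(\mathrm{TV})$.

For the second row, use the same learner to obtain $H_0$ with $\mathrm{TV}\le\xi$. At each state of $H_0$, mix in the uniform distribution with weight $\gamma=\xi/(L+1)$, adding missing transitions arbitrarily. The result satisfies $H(x)\ge(1-\gamma)^{|x|+1}H_0(x)$, so $\mathrm{TV}(\mathcal D,H)\le2\xi$. It also satisfies $\ln(\mathcal D(x)/H(x))\le(|x|+1)\ln(k/\gamma)$. By Lemma 1 and (4),
$$f_\varphi=O\Big(\sqrt\xi\,\big((L+1)\ln(k/\gamma)\big)^j\Big),$$
and an inverse polynomial $\xi$ suffices.

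For the third row, (1) with $\epsilon\le1/2$ gives $\mathcal D\le2H$ and $\mathrm{TV}\le\epsilon$. So $f_\varphi\le C_\varphi\epsilon$ by (3). The deterministic case is Proposition 2.

*Necessity.* Fix $\epsilon=1/2$ and $\delta=1/4$, and let $N$ be the sample bound of the learner. In the first two rows we use targets with $\mu=1/2$. The initial state emits $\#$ with probability $1-1/(4N)$ and goes to a state that stops. Otherwise it emits $0$. With probability at least $3/4$ the sample contains only $\#$, and then reveals nothing about what follows $0$.

For the first row we follow [4]. Let $0$ lead to a third state that stops with probability $1/M$ and otherwise loops on $0$. Let $E_M$ be the set of strings longer than $\sqrt M$. As $M\to\infty$, we have $\mathcal D(E_M)\to1/(4N)$. For the hypothesis produced on the uninformative sample, $H(E_M)\to0$ almost surely. If $g$ is unbounded, (2) shows that the learner fails for large $M$.

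For the second row, let $0$ be followed deterministically by a word $w\in\{0,1\}^d$ that ends in the stopping state. Then $n=d+2$ and $L=d+1$, so $N$ is polynomial in $d$. Any $H$ has $H(0w)\le2^{1-d}$ for at least half of the words. Some $w$ therefore has this property with probability at least $3/8$. By (2), $g(2^d/(8N))\le2N$ for large $d$.

For the third row, use the targets of Theorem 2, for which $N$ is again polynomial in $d$. With probability at least $0.99$ the sample has total length at most $100NL$. An efficient learner then returns at most $K$ states, for some $K$ polynomial in $d$. Since $3/8-0.01>\delta$, Theorem 2 and (2) give, for large $d$,
$$g\big(2^{d/(400\ln K)}/(1024N)\big)\le32N .$$

In the last two cases, monotonicity shows that $g(e^{\sqrt d})$ is bounded by a polynomial in $d$. Taking $d=\lceil(\ln t)^2\rceil$, we see that $g$ is polylogarithmic. □

## 8 Algorithm complexity

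SANE draws at most $m_0+nkN_1+N_2$ strings, which is the bound of Theorem 1. Step 1 makes at most $n^2k$ comparisons, each by a traversal of the prefix tree of two samples. Step 2 reads each string once. The automaton $W$ is a disjoint union of at most $2nk+1$ automata with at most $n$ states each, and its normalization requires one linear system of size at most $n$ for each of them. The algorithm is thus efficient, which completes the proof of Theorem 1.

The forward algorithm evaluates $H$ with $O(n^3k)$ operations per letter. Nondeterminism therefore costs a polynomial factor at parsing time, and by Theorem 2 it can save a factor $\exp(\Omega(n/\ln n))$ in the number of states.

## 9 Conclusion and further work

The parameter $p$ was introduced in [17] to identify the structure of a distinguishable automaton. We have shown that it also permits a smoothing that loses at most a factor $1-\epsilon$ on every string, with no bound on the expected length. This guarantee requires a nondeterministic hypothesis or a very large one. Efficient deterministic learners reach KL, and its variants with higher powers of the logarithm, but no Rényi divergence of order greater than one.

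Our classification does not cover generators that are infinite at 0, such as that of the reverse KL divergence. We have not tried to optimize the constants or the powers of $n$ and $k$, and we have not run experiments. It would be useful to know whether a few tilted copies already improve on the usual smoothing methods for long strings.
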